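\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\hfill$\Box$\medskip}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How Robust Is the Hardness of Borda Manipulation?\\ Tight Exponents for Two Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that Borda manipulation by two unweighted voters is hard even when the answer is far from borderline. With $m$ candidates and any fixed $\eps>0$, it is NP-hard to tell whether the preferred candidate can win, or must trail the rivals by more than $m^{1-\eps}$ points in total. The exponent is optimal, as this total can be approximated to within $O(m\log m)$. We also find the approximation exponent of Permutation Sum, the problem of reconstructing two votes from $n$ exact scores. A polynomial time algorithm misses only $O(\sqrt{n\log n})$ more scores than necessary, while an error of $n^{1/2-\eps}$ is NP-hard. The link between these results is a new exchange theorem for manipulation matrices. It also shows that exact delays and minimum delays give the same optimal makespan in every two-machine flow shop with unit operations. This yields an additive $O(\log n)$ approximation for $n$ jobs with exact delays, where the best published guarantee that we know is a factor of $3/2$. On one machine, which is the multi Skolem problem, we show that an additive error of $n^{1-\eps}$ is NP-hard.
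\end{abstract}

\section{Introduction}

Computational complexity has long been proposed as a defence against strategic voting \cite{btt}. For the Borda rule, Davies, Katsirelos, Narodytska and Walsh \cite{dknw} and, independently, Betzler, Niedermeier and Woeginger \cite{bnw} proved that manipulation by two unweighted voters is NP-hard. Davies et al.\ doubted that this offers much protection. One extra manipulator is enough for a greedy method to succeed \cite{zpr}, and their own heuristics were nearly always optimal in experiments. Keller, Hassidim and Hazon \cite{khh} later showed that two manipulators can get within $O(\sqrt{m\log m})$ points of the best winning margin, where $m$ is the number of candidates.

The hardness proofs also look fragile. They build elections in which every rival must receive an exact score, and they do not exclude a manipulation that fails by a single point. Does the hardness survive if the scores are slightly wrong? If we cannot hit all of the exact scores, how many can we hit?

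We answer both questions for two manipulators, with upper and lower bounds whose exponents match. Davies et al.\ connect their problem to X-rays of permutation matrices and to multi Skolem sequences, and their reduction starts from a problem in flow shop scheduling. These problems turn out to behave very differently under approximation. The table gives additive errors, and $\eps>0$ is any constant.

\begin{center}
\begin{tabular}{l|l|l}
Quantity minimized & Polynomial time & NP-hard\\ \hline
Total lead of rivals, two manipulators & $O(m\log m)$ & $m^{1-\eps}$\\
Targets missed in Permutation Sum & $O(\sqrt{n\log n})$ & $n^{1/2-\eps}$\\
Two-machine unit flow shop, exact delays & $O(\log n)$ & $0$ \ \cite{yhl}\\
Length of a multi Skolem sequence & $4n$ (trivial) & $n^{1-\eps}$
\end{tabular}
\end{center}

For the second problem, the only earlier guarantees that we know for arbitrary targets are constant factors, which hold for general X-rays \cite{gvw}. For the third and fourth, Ageev and Baburin \cite{ab} obtained the factors $3/2$ and $7/4$.

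Our main tool is Theorem~\ref{t:exchange}. If two voters may use scores outside the usual range, then we can change the total of any one candidate, keep all other totals, and alter just one element of the multiset of scores used. It follows that errors adding up to $W$ points can be concentrated on $O(\sqrt W)$ candidates. We use this in both directions. It turns approximate solutions into mostly exact ones, and it squares a lower bound for Permutation Sum into a lower bound for manipulation.

\section{Background}

In a Borda election with $m$ candidates, each voter gives out the scores $0,\ldots,m-1$, and the largest total wins. Two manipulators want candidate $d$ to win. They know the score $s(i)$ that each candidate $i$ has from the other voters, and ties go their way. They lose nothing by ranking $d$ first. We index the $n=m-1$ \emph{rivals} by $I=\{0,\ldots,n-1\}$, which is also the set of scores left for them. The \emph{gap} of rival $i$ is $g_i=s(d)+2n-s(i)$.

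A \emph{tally} is a vector $x=a+b$, where $a$ and $b$ are permutations of $I$. The manipulators can succeed iff some tally has $x_i\le g_i$ for all $i$. We measure a tally by its \emph{maximum lead} $\max_i(x_i-g_i)$ and by its \emph{total lead} $\sum_i(x_i-g_i)_+$, where $t_+=\max(t,0)$. The total lead is the number of points that must be taken from the rivals before $d$ wins.

\begin{definition}[Permutation Sum]
Given targets $y\in\mathbb Z^n$, a tally $x$ \emph{misses} target $i$ if $x_i\ne y_i$. We write $H(y)$ for the least number of targets missed by a tally.
\end{definition}

Deciding whether $H(y)=0$ is NP-complete \cite{yhl}. Here we may assume that $0\le y_i\le 2n-2$ and $\sum_i y_i=n(n-1)$, since every tally has these properties.

It helps to draw a tally as a permutation of $I$. Index $i$ becomes an arc from $n-1-a_i$ to $b_i$. The \emph{step} of this arc, its head minus its tail, is $x_i-(n-1)$. Conversely, any permutation of $I$ whose arcs are labelled by the $n$ indices gives a tally.

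\section{Complexity of Permutation Sum}

Our first reduction puts many copies of one instance into a single permutation. Each copy must fail separately, so we have to stop the copies from trading numbers. We do this with Behrend's sets without three-term progressions \cite{behrend}, much as Ruzsa and Szemer\'edi \cite{rs} used them to keep triangles apart.

\begin{theorem}\label{t:hardsum}
For every fixed $\eps>0$, it is NP-hard to distinguish $H(y)=0$ from $H(y)>n^{1/2-\eps}$. This holds even if $0\le y_i\le 2n-2$ and $\sum_i y_i=n(n-1)$.
\end{theorem}
\myproof
Let $t_0,\ldots,t_{q-1}\in[0,2q-2]$ be an instance of Permutation Sum with sum $q(q-1)$. Fix an integer $r\ge4$ with $r>2/\eps$. We may assume that $q$ is large in terms of $r$ and $\eps$.

Let $M=(2q)^r$. Consider the $q^r$ integers in $[0,M)$ whose digits in base $2q$ are all less than $q$. Group them by the sum of the squares of their digits, and let $Z$ be a largest group. Its size $R$ is at least $q^{r-2}/r$. If $z+z'=2z''$ in $Z$, then the same equation holds for the digit vectors, as there are no carries. These vectors have equal Euclidean length, so $z=z'=z''$.

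Put $B=16qM$, $U=19B$ and $K=qR$. For each $z\in Z$ we create $3q$ \emph{weights},
\[
5B+2qz+\alpha,\qquad 6B+2qz+\beta,\qquad 8B-4qz-t_j\qquad(0\le\alpha,\beta,j<q).
\]
The $3K$ weights add up to $KU$.

Suppose that some of the weights add up to $U$. There are at most three of them, as each is at least $5B$. Each differs from $5B$, $6B$ or $8B$ by less than $B/4$. The only way to write 19 as a sum of at most three terms from $\{5,6,8\}$ is $5+6+8$, so there is one weight of each kind. If they were created for $z$, $z'$ and $z''$, then
\[
2q(z+z'-2z'')=t_j-\alpha-\beta .
\]
The right side is less than $2q$ in absolute value, so both sides are zero. Hence
\begin{equation}\label{e:triple}
z=z'=z''\qquad\mbox{and}\qquad\alpha+\beta=t_j .
\end{equation}

Now let $n=K(U+1)$. We ask for $K$ \emph{up steps} equal to $KU$, a \emph{down step} $-Kw$ for each weight $w$, and $n-4K$ \emph{zero steps}. The targets $y_i$ are these steps plus $n-1$. They lie in $[0,2n-2]$ and add up to $n(n-1)$. We call each residue class of $I$ modulo $K$ a \emph{lane}. An arc that has its requested step stays within a lane.

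Suppose that $t$ is a tally. Then the weights split into $K$ triples of sum $U$, and we give each triple a lane. An up step goes from the bottom of the lane to its top, and the three down steps lead back to the bottom. All other points are fixed. Thus $H(y)=0$.

Suppose that $t$ is not a tally. Take a tally that misses $h$ of the targets $y_i$, and delete the $h$ corresponding arcs. At least $K-h$ up steps remain. They lie in different lanes, because an up step must start at the bottom of its lane. At most $h$ lanes contain a point that has lost its outgoing arc. So at least $K-2h$ lanes contain an up step and are permuted by the remaining arcs. In such a lane, the cycle through the up step is completed by down steps of total weight $U$. These form a triple as in (\ref{e:triple}), and different lanes give disjoint triples. No $z$ has $q$ such triples, as they would show that $t$ is a tally. Therefore $K-2h\le R(q-1)$, and so
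\begin{equation}\label{e:gap}
H(y)\ge R/2 .
\end{equation}

Finally, $n$ is polynomial in $q$. With constants depending on $r$, we have $q=O(R^{1/(r-2)})$ and $n=O(q^{r+2}R)=O(R^{2r/(r-2)})$. That is,
\begin{equation}\label{e:size}
R=\Omega(n^{1/2-1/r}),
\end{equation}
and $R/2>n^{1/2-\eps}$ for large $q$.
\myqed

\section{Manipulation matrices}

Two votes form a $2$ by $n$ matrix, and the tally is its vector of column sums. Davies et al.\ \cite{dknw} showed that we need not ask for each row to be a permutation. It is enough that each score occurs twice in the whole matrix. We relax this further by dropping the restriction on the range of the scores. A \emph{loose matrix} is a $2$ by $n$ integer matrix in which no integer occurs more than twice. Their argument for two rows takes the following form.

\begin{lemma}\label{l:orient}
In a loose matrix, we can swap the two entries of some columns so that neither row repeats a value. We can do this in polynomial time, and leave any one chosen column as it is.
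\end{lemma}
\myproof
Regard each column as an edge joining its two entries. The resulting multigraph has maximum degree two, so its components are paths and cycles, where a loop counts as a cycle. Direct each component consistently. Put the tails in the first row and the heads in the second. If the chosen column has been swapped, exchange the two rows.
\myqed

We now change a single column sum. The proof uses a chain of exchanges, in the spirit of M.~Hall's theorem on differences of two permutations of a finite abelian group \cite{hall}. Our chain may close up without having changed any sum. When this happens we rearrange the rows with Lemma~\ref{l:orient} and try again.

\begin{theorem}\label{t:exchange}
Given a loose matrix, a column $p$ and an integer $e$, we can find in polynomial time a loose matrix with the following properties. The sum of column $p$ has changed by $e$, and no other column sum has changed. The multiset of entries is the old one with a single entry $v$ replaced by $v+e$.
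\end{theorem}
\myproof
The case $e=0$ is trivial, and the case $e<0$ follows by negating the matrix. So let $e>0$. Apply Lemma~\ref{l:orient}, leaving column $p$ as it is, and call the two rows $a$ and $b$. Say that column $j$ \emph{follows} column $i$ if $a_j=b_i+e$. Since neither row repeats a value, each column is followed by at most one column and follows at most one column. Starting at $p$, we therefore obtain distinct columns $p=i_0,i_1,\ldots,i_k$, each following the one before, such that $i_k$ is followed either by no column or by $p$.

In both cases, add $e$ to each of $b_{i_0},\ldots,b_{i_k}$ and subtract $e$ from each of $a_{i_1},\ldots,a_{i_k}$. This raises the sum of column $p$ by $e$ and preserves the other sums. For each $j<k$, the entries $b_{i_j}$ and $a_{i_{j+1}}$ have simply traded values. The only change to the multiset of entries is that $v$, the old value of $b_{i_k}$, has become $v+e$.

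Suppose that no column followed $i_k$. Then $v+e$ did not occur in the first row, so it occurred at most once in the matrix. The new matrix is loose, and we are done.

Suppose instead that $p$ followed $i_k$, so that $a_p=v+e$. Subtract $e$ from $a_p$ as well. All column sums and the multiset of entries are now as they were at the start, but the second entry of column $p$ has grown by $e$. We repeat the whole procedure on this matrix. Lemma~\ref{l:orient} never disturbs column $p$, so its second entry increases strictly within a fixed set of at most $2n$ values. The first case must therefore occur within $2n$ rounds.
\myqed

\begin{example}
Take the columns $(1,0)$, $(0,1)$, $(2,2)$, with sums $\langle1,1,4\rangle$. We want to add $e=1$ to the first sum. The first column follows itself, so it becomes $(0,1)$. Lemma~\ref{l:orient} then turns the second column into $(1,0)$. Now the third column follows the first, and nothing follows the third. We obtain $(0,2)$, $(1,0)$, $(1,3)$, with sums $\langle2,1,4\rangle$. In the multiset of entries, one $2$ has become a $3$.
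\end{example}

Repeated use of Theorem~\ref{t:exchange} may push some entries out of the range $I$. Few entries can leave, because there is little room just outside the range.

\begin{theorem}\label{t:stable}
Let $x$ be a tally, let $y\in\mathbb Z^n$, and put $W=\sum_i|x_i-y_i|$. Then $H(y)\le\sqrt{8W}$. Given two votes with tally $x$, we can find two votes that achieve this bound in polynomial time.
\end{theorem}
\myproof
Start from the matrix of the two votes. Apply Theorem~\ref{t:exchange} to each column $i$ in turn, with $e=y_i-x_i$. This gives a loose matrix with column sums $y$. Consider the total distance of the entries from $I$. It starts at zero, and each application adds at most $|e|$, so it ends at no more than $W$.

Suppose that $k$ entries lie above $I$ and $k'$ lie below it. As no value occurs three times, the entries above $I$ contribute at least $\sum_{j=1}^k\lceil j/2\rceil\ge k^2/4$ to the total distance. The same holds below $I$. Hence $k^2+k'^2\le4W$, and $k+k'\le\sqrt{8W}$.

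Apply Lemma~\ref{l:orient}, and erase the columns that have an entry outside $I$. Fill the erased places so that each row becomes a permutation of $I$. Only the erased columns can miss their targets.
\myqed

The square root cannot be improved. Let $x_i=2i$, and obtain $y$ by setting the first $k$ coordinates to zero. Then $W=k(k-1)$, while $H(y)\ge k-1$ because a tally has at most one zero.

\section{Complexity of manipulation}

Theorem~\ref{t:hardsum} directly forces a total lead of only about $\sqrt m$. Theorem~\ref{t:stable} squares this bound.

\begin{theorem}\label{t:hardborda}
Fix $\eps>0$, and consider Borda elections with $m$ candidates and two unweighted manipulators.
\begin{enumerate}
\item[(i)] It is NP-hard to distinguish elections that $d$ can be made to win from elections in which every manipulation leaves a total lead of more than $m^{1-\eps}$.
\item[(ii)] It is NP-hard to decide whether $d$ can be made to win, even under the promise that the answer stays the same whenever at most $m^{1-\eps}$ rivals each gain or lose one point.
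\end{enumerate}
\end{theorem}
\myproof
Take the targets $y$ built in the proof of Theorem~\ref{t:hardsum}. By Lemma~\ref{l:votes} in the Appendix, there is an election with $m=n+2$ candidates in which $n$ rivals have the gaps $y_i$, and one further rival has no more points than $d$. Both manipulators may as well rank this further rival second. It then cannot beat $d$, even if it gains a point, and the other rivals receive a tally $x$ of length $n$.

(i) If $t$ is a tally, then so is $y$, and $d$ can win. Otherwise, (\ref{e:gap}) and Theorem~\ref{t:stable} show that every tally has $\sum_i|x_i-y_i|\ge R^2/32$. Since $x$ and $y$ have the same sum,
\begin{equation}\label{e:lead}
\sum_i(x_i-y_i)_+\ \ge\ R^2/64 .
\end{equation}
By (\ref{e:size}) this is $\Omega(n^{1-2/r})$, which exceeds $m^{1-\eps}$ for large $q$.

(ii) Let $P=\lceil m^{1-\eps}\rceil$. Before applying Lemma~\ref{l:votes}, add one to the gaps of the $4K$ rivals with up or down steps, and to the gaps of $2P$ rivals with zero steps. Now let any set of at most $P$ rivals gain or lose one point each.

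If $t$ is not a tally, then by (\ref{e:lead}) the total lead is still at least $R^2/64-4K-3P$. This is positive for large $q$, because $K=qR$, $R\ge q^2/r$ and $P=o(R^2)$.

Suppose that $t$ is a tally. Every rival still has a gap of at least $y_i$, apart from at most $P$ rivals with zero steps whose gap is now $y_i-1$. Pair each of these with a different rival with a zero step whose gap is at least $y_i+1$. There are at least $P$ such rivals. The permutation that realizes $y$ moves only $4K$ points, so for large $q$ its fixed points include $P$ disjoint pairs $\{u,u+1\}$. For each pair of rivals, transpose one such pair of points. Give the step $-1$ to the rival with the smaller gap and the step $+1$ to the other. The remaining rivals with zero steps take the remaining fixed points. No gap is exceeded, so $d$ wins.
\myqed

\section{Approximation methods}

We next show that the exponents in Theorems~\ref{t:hardsum} and~\ref{t:hardborda}(i) are optimal. Our method rounds a linear program to get every score roughly right, and then uses Theorem~\ref{t:stable} to make most scores exact. The rounding step is standard. It is the iterated rounding used for bin packing \cite{kk}, in the form associated with the discrepancy of three permutations \cite{bohus,epr}. We give the proof for completeness.

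Let $c(a,b,i)$ be a non-negative integer cost for giving the scores $a$ and $b$ to rival $i$. Let $\mathrm{LP}(c)$ be the least cost of a non-negative weighting of $I^3$ in which each value of each coordinate has total weight one. This is a lower bound on the cost of any two votes. Put $D=12(\lceil3\log_2n\rceil+1)$.

\begin{lemma}\label{l:round}
In polynomial time we can find permutations $a,b$ of $I$ and triples $(a'_i,b'_i,\phi(i))\in I^3$, one for each $i\in I$, such that
\[
\sum_i c(a'_i,b'_i,\phi(i))\le\mathrm{LP}(c)
\]
and each of $|a_i-a'_i|$, $|b_i-b'_i|$ and $|i-\phi(i)|$ is at most $D$.
\end{lemma}
\myproof
Start from an optimal weighting. Let $F$ be the set of triples of fractional weight, and let $f=|F|$. If $f>12$, sort $F$ by each of the three coordinates, and cut each of the three lists into consecutive blocks of 12, the last of which may be shorter. If $f\le12$, take $F$ as the only block. Replace the weights on $F$ by a cheapest vertex of the polytope of vectors in $[0,1]^F$ with the same block sums. The cost does not increase, and the total weight remains $n$.

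A vertex has no more fractional entries than there are blocks. If $f>12$, this number is at most $f/4+3\le f/2$. If $f\le12$, there is at most one fractional entry, and hence none, as the total is an integer. So after at most $\lceil3\log_2n\rceil+1$ such rounds we have a set of $n$ triples of weight one.

Fix a coordinate and an integer $0\le u\le n$. The triples in which this coordinate is less than $u$ initially have weight $u$. In each round, their fractional members consist of whole blocks and part of one more block, so their weight changes by at most 12. At the end, their number is within $D$ of $u$. Now sort the $n$ chosen triples by this coordinate, counting positions from zero. If the triple in position $j$ has value $v$, then $v-D\le j$ and $j+1\le v+1+D$. Thus $|v-j|\le D$.

Index the triples by their position $i$ in the order of the third coordinate. Let $a_i$ and $b_i$ be their positions in the other two orders.
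\myqed

\begin{theorem}\label{t:approx}
There are deterministic polynomial time algorithms that find two votes with
\begin{enumerate}
\item[(i)] at most $H(y)+O(\sqrt{n\log n})$ missed targets, for any $y\in\mathbb Z^n$;
\item[(ii)] a total lead within $O(n\log n)$ of the minimum, for any gaps $g\in\mathbb Z^n$;
\item[(iii)] a maximum lead within $O(\log n)$ of the minimum, for any gaps $g\in\mathbb Z^n$.
\end{enumerate}
\end{theorem}
\myproof
Suppose that $y_0\le\cdots\le y_{n-1}\le y_0+2n$. For each $j$, at most $2D$ indices $i$ have $i$ and $\phi(i)$ on opposite sides of $j+\frac12$. Hence
\begin{equation}\label{e:shift}
\sum_i|y_i-y_{\phi(i)}|\ \le\ 2D\sum_j(y_{j+1}-y_j)\ \le\ 4nD .
\end{equation}

(i) Sort the targets and truncate them to $[-1,2n-1]$. Truncation affects only targets that every tally misses. Let $c(a,b,i)$ be 0 if $a+b=y_i$ and 1 otherwise. Apply Lemma~\ref{l:round}, and let $x=a+b$. Let $J$ be the set of indices whose triple has cost zero, so that $n-|J|\le\mathrm{LP}(c)\le H(y)$. For $i\in J$ we have $|x_i-y_i|\le2D+|y_i-y_{\phi(i)}|$. By (\ref{e:shift}), these errors add up to at most $6nD$. Apply Theorem~\ref{t:stable} with the targets $y_i$ on $J$ and $x_i$ elsewhere. The resulting tally misses at most $\mathrm{LP}(c)+\sqrt{48nD}$ of the original targets.

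(ii) Sort the gaps and truncate them to $[0,2n-2]$. This changes the total lead of every tally by the same amount. Apply Lemma~\ref{l:round} with $c(a,b,i)=(a+b-g_i)_+$. By (\ref{e:shift}) applied to $g$, the tally $a+b$ has a total lead of at most $\mathrm{LP}(c)+6nD$.

(iii) Sort the gaps. Every tally has a maximum lead in $[-g_0,2n-2-g_0]$, so we may assume that $D<n$. For each integer $\mu$ in this range, apply Lemma~\ref{l:round} with cost 0 if $a+b\le g_i+\mu$ and cost 1 otherwise. Keep the least $\mu$ for which all the triples returned have cost zero. It is at most the optimum.

Give each rival $i<D$ the scores $(i,i)$. Their sum is at most $g_i+\mu+2D$, as $g_i+\mu\ge0$. Give each rival $i\ge D$ the scores $(a_{i-D}+D,\,b_{i-D}+D)$. Their sum is at most $g_{\phi(i-D)}+\mu+4D\le g_i+\mu+4D$. Each row now consists of distinct non-negative integers. Replacing them by their ranks in the row gives two votes and raises no score.
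\myqed

Part (iii) complements Theorem~\ref{t:hardborda}(ii). Manipulation stays hard when the answer is insensitive to one point for each of $m^{1-\eps}$ rivals. It becomes easy when the answer is insensitive to $4D=O(\log m)$ points for every rival.

\section{Related problems}

\subsection{X-rays of permutation matrices}

The X-ray of a permutation matrix lists the number of ones on each diagonal \cite{bmps,bdgv}. This is the multiset of steps of the permutation. By Theorems~\ref{t:hardsum} and~\ref{t:approx}(i), given the X-ray of an $n$ by $n$ permutation matrix, we can find a permutation matrix that matches all but $O(\sqrt{n\log n})$ of the $n$ steps. We cannot match all but $n^{1/2-\eps}$ in polynomial time unless P${}={}$NP.

Suppose that the targets are distinct and that $\sum_{i\in S}y_i\ge|S|(|S|-1)$ for all $S\subseteq I$, with equality for $S=I$. Bebeacua et al.\ \cite{bmps} conjectured that $H(y)=0$. Li, Liu and Yao \cite{lly} proved that the corresponding X-ray is realized by a doubly stochastic matrix. This says that $\mathrm{LP}(c)=0$ in the proof of Theorem~\ref{t:approx}(i), and so $H(y)=O(\sqrt{n\log n})$. We do not settle the conjecture itself.

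\subsection{Flow shops with exact delays}

Permutation Sum comes from the following scheduling problem \cite{yhl}. Each of $n$ jobs has a unit operation on a first machine and then a unit operation on a second machine. Job $j$ has an integer delay $l_j\ge0$. With \emph{minimum delays}, at least $l_j$ units of time must pass between its two operations. With \emph{exact delays}, exactly $l_j$ units must pass. The second requirement looks much stronger, but it costs nothing.

\begin{theorem}\label{t:shop}
In a two-machine flow shop with unit operations and integer delays, exact delays and minimum delays give the same optimal makespan. A schedule with exact delays whose makespan is within $O(\log n)$ of the optimum can be found in deterministic polynomial time.
\end{theorem}
\myproof
Rounding all start times down preserves both kinds of schedule, so we take them to be integers. Consider a schedule that ends by time $T$. Let the operations of job $j$ start at times $a_j$ and $T-1-b_j$. Minimum delays require that the $a_j$ are distinct and non-negative, that the same holds for the $b_j$, and that
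\[
a_j+b_j\le T-2-l_j .
\]
Exact delays require equality here.

Given a schedule with minimum delays, apply Theorem~\ref{t:exchange} to each column in turn, with $e\ge0$ equal to the slack in its inequality. Each application replaces one entry of the multiset by an entry that is no smaller, so all entries stay non-negative. Lemma~\ref{l:orient} then gives a schedule with exact delays that ends by time $T$. This proves the first claim.

With minimum delays, we may replace the $a_j$ and the $b_j$ by their ranks. The optimal makespan is therefore the least maximum lead for the gaps $g_j=-2-l_j$. Apply Theorem~\ref{t:approx}(iii), and convert the schedule as above.
\myqed

\subsection{Multi Skolem sequences}

Given positive integers $d_1,\ldots,d_n$, we look for disjoint pairs $\{u_j,u_j+d_j\}$ in $\{0,\ldots,T-1\}$ with the \emph{length} $T$ as small as possible. The multi Skolem problem asks whether $T=2n$ is possible \cite{nordh}. Minimizing $T$ is the one-machine version of the scheduling problem above \cite{ab}. Placing the pairs greedily comes within $4n$ of the optimum, since fewer than $4n$ values of $u_j$ are ever blocked and the optimum exceeds $\max_jd_j$. In contrast to Theorem~\ref{t:shop}, the exponent in this bound cannot be improved.

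\begin{theorem}\label{t:skolem}
For every fixed $\eps>0$, it is NP-hard to approximate the least length to within an additive error of $n^{1-\eps}$.
\end{theorem}
\myproof
It is strongly NP-complete to decide whether $3K$ \emph{distinct} positive integer weights with sum $KB$ can be split into $K$ triples of sum $B$ \cite{hww}. By adding a constant to all weights and then scaling, we may assume that every weight lies strictly between $B/4$ and $B/2$, and that $B$ and the weights are multiples of 10.

Let $\delta=B-1$ and $S=\delta^r$, where $r>1/\eps$ is a fixed integer. Note that $S\ge K$. We take one difference $S(\delta+w)$ for each weight $w$, and $S\delta-2K$ \emph{fillers} with difference $S\delta$. Then $n=S\delta+K$, so $S>n^{1-\eps}$ for large instances. Each pair lies in one residue class modulo $S$, which we again call a lane. We number the positions of each lane $0,1,2,\ldots$, so that the differences become $\delta+w$ and $\delta$.

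Suppose that the weights can be split into triples of sum $B$. Give each triple $w_1,w_2,w_3$ its own lane, and use the pairs
\[
\{0,\ \delta+w_1\},\qquad\{w_1,\ \delta+w_1+w_2\},\qquad\{w_1+w_2,\ 2\delta+1\}.
\]
This lane also takes $\delta-2$ fillers, namely $\{\delta,2\delta\}$ and the pairs $\{c,c+\delta\}$ with $1\le c<\delta$ and $c\notin\{w_1,w_1+w_2\}$. Every other lane takes $\delta$ fillers. The length is at most $(2\delta+2)S$.

Conversely, suppose that there is a solution of length $(2\delta+3)S$. Divide each lane into $\delta$ \emph{cells}, by position modulo $\delta$. Cells $0$, $1$ and $2$ have three positions, and we call them \emph{tall}. The other cells have two. Every filler lies within a cell, and no cell holds two fillers. So exactly $2K$ cells hold no filler, and we call them \emph{open}.

Form a multigraph on the cells whose edges are the $3K$ pairs that are not fillers. A cell has degree at most two if it is open and zero otherwise, with one more allowed if it is tall. A component with $E$ edges, $C$ open cells and $\tau$ tall cells thus has $2E\le2C+\tau$. It lies in one lane, so $\tau\le3$. Hence $E-C\le1$, with equality only if $\tau\ge2$. The sum of $E-C$ over all components is $K$. So at least $K$ components contain a path between two different tall cells.

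Along such a path, a signed sum of the weights is congruent to $\pm1$ or $\pm2$ modulo $\delta$. Suppose that the path has one edge, two edges, or three edges with mixed signs. The weights are distinct and lie strictly between $B/4$ and $B/2$, so the absolute value of the signed sum lies strictly between $0$ and $B$. Being a multiple of 10, it lies in $[10,\delta-9]$, which is a contradiction. Each of the $K$ paths therefore has at least three edges. As there are only $3K$ edges, each has exactly three, all with the same sign. Their total weight is a multiple of 10 between $3B/4$ and $3B/2$, and is within 2 of a multiple of $\delta$. It must equal $B$, so the paths give the required triples.

The least length is thus at most $(2\delta+2)S$ for yes-instances, and more than $(2\delta+3)S$ for no-instances.
\myqed

\section{Conclusions}

The hardness of Borda manipulation by two voters does not depend on a single point. It survives a total error of $m^{1-\eps}$ points, although an error of $O(\log m)$ points for every candidate removes it. For Permutation Sum, the corresponding threshold is $n^{1/2}$ missed targets. An exchange theorem for manipulation matrices explains why one exponent is twice the other. The same theorem shows that exact delays cost nothing in a two-machine flow shop with unit operations.

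We have determined exponents, and the lower order factors remain to be found. Theorem~\ref{t:skolem} also leaves room for an approximation scheme for the length of a multi Skolem sequence.

\section*{Appendix: Constructing votes with given gaps}

The following construction is that of Davies et al.\ \cite[Lemma 1]{dknw}, in the form that we need.

\begin{lemma}\label{l:votes}
Given integers $g_0,\ldots,g_{n-1}\in[0,2n+2]$, we can construct in polynomial time votes over $d$, $n$ rivals and one further rival $f$, such that rival $i$ has gap $g_i$ for two manipulators and $s(f)\le s(d)$.
\end{lemma}
\myproof
Let $m=n+2$. Let $L$ be any ordering of the candidates other than $i$ and $f$, and let $L'$ be its reverse. Together, the votes $i>f>L$ and $L'>i>f$ give $m$ points to $i$, $m-2$ points to $f$, and $m-1$ points to everyone else. For each $i$, take $2n+2-g_i$ copies of this pair of votes. Then $s(i)=s(d)+2(m-1)-g_i$ and $s(f)\le s(d)$.
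\myqed

\end{document}
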